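# A short convergence proof for distributed two-phase time aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed two-phase time aggregation solves an average cost Markov decision process by optimising over the frontier states of a partition and improving the other states one subset at a time. We give a short, self-contained proof that it reaches an optimal policy in finitely many steps. The model is finite and irreducible under every policy, and the subsets may be visited in any order whose sweeps finish. The proof uses a telescoping sum, a maximum principle and one substitution. With ties resolved in favour of the incumbent, stopping when a sweep leaves the policy unchanged returns an optimal policy. So does the cost test printed in the original algorithm, provided that every sweep ends with the last subset and the tolerance is small enough. A three-state example shows that neither proviso can simply be dropped.

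*Keywords:* Markov decision processes, time aggregation, policy iteration, maximum principle

## 1. Introduction

Policy iteration (Howard, 1960) solves a finite Markov decision process exactly, but each iteration works on the whole state space. Time aggregation (Cao et al., 2002) optimises on a small set of states and holds the other actions fixed. Arruda & Fragoso (2015) recovered global optimality by adding a second phase that improves those actions. Alexandre et al. (2025) then distributed this phase over the subsets of a partition. Their main result, Theorem 6, states that the resulting algorithm terminates at an optimal policy.

Theirs is the only proof of that theorem known to us. It passes through four lemmas and imports three results of Arruda & Fragoso (2015), as well as the strict improvement lemma of Cao (1998). One could instead reduce the theorem to the textbook analysis of policy iteration. That route needs strict improvement, usually obtained from stationary probabilities and a tie-breaking rule. It also needs uniqueness of the value function, because different subsets are examined using different evaluations.

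This paper replaces these steps by one observation: *if the average cost does not fall in a pass, then no reduced cost changes, at any state or action.* During a sweep without progress, all subsets are therefore tested against the same table of reduced costs, and that table certifies optimality. The argument needs no semi-Markov theory, stopping times, stationary distributions or strict improvement. A tie-breaking rule enters only if one wishes to stop by comparing policies.

The ingredients are classical, and the contribution is the shorter route through them. Reduced costs are the potential transformations of Gurvich et al. (1988) and Ng et al. (1999). The bounds in Lemma 1(i) are of the type given by Odoni (1969). Lemma 2 is block elimination, as in Meyer (1989) and Cao et al. (2002). The closest arguments come from nested policy iteration for games (Hoffman & Karp, 1966), where steps that leave the average cost unchanged are analysed by maximum principles (Akian et al., 2012, 2014).

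One qualification concerns the statement itself. The original proof takes convergence to mean that a sweep leaves the policy unchanged, whereas the pseudocode compares two costs against a tolerance. Theorem 4(b) proves the first reading for every visiting order. The second reading is false for arbitrary orders and tolerances. Theorem 4(c) proves it for small tolerances and a class of orders containing both orders that the authors implement.

Section 2 sets up the model, and Section 3 treats the partition. Section 4 contains the algorithm and its convergence proof. Section 5 examines the tolerance and gives the counterexample, and Section 6 concludes. Appendix A comments on the separate tail estimate of Alexandre et al. (2025).

## 2. Problem statement

Let $S$ be a finite state space, with finite non-empty action sets $A(i)$, transition probabilities $p_{ij}^a$ and costs $f(i,a)$. A policy $\mathcal L$ selects $\mathcal L(i)\in A(i)$ at each state and has transition matrix $P^{\mathcal L}$.

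**Assumption 1.** *The matrix $P^{\mathcal L}$ is irreducible for every policy $\mathcal L$.*

This is the ergodicity hypothesis of Alexandre et al. (2025, Sections 2 and 3.1), without aperiodicity. It holds throughout. The average cost

$$\eta^{\mathcal L}=\lim_{N\to\infty}\frac1N\,E\sum_{m=0}^{N-1}f(X_m,\mathcal L(X_m))$$

does not depend on the initial state. A policy is optimal if it attains $\eta^*=\min_{\mathcal L}\eta^{\mathcal L}$.

### 2.1. Reduced costs

For any $V:S\to\mathbb R$, define the reduced cost

$$c_V(i,a)=f(i,a)+\sum_{j\in S}p_{ij}^aV(j)-V(i).$$

**Lemma 1.** *Let $\mathcal L$ be a policy and let $U,V:S\to\mathbb R$.*

*(i) $\min_i c_V(i,\mathcal L(i))\le\eta^{\mathcal L}\le\max_i c_V(i,\mathcal L(i))$.*

*(ii) If $c_V(i,\mathcal L(i))\le c_U(i,\mathcal L(i))$ for all $i$, then $U-V$ is constant. Hence $c_U=c_V$ at every state-action pair.*

*Proof.* (i) The expected sums of $c_V$ and of $f$ over $N$ steps differ by $E[V(X_N)-V(X_0)]$, which is bounded. Divide by $N$ and let $N\to\infty$.

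(ii) The function $w=U-V$ satisfies $w\le P^{\mathcal L}w$. Every successor of a state that maximises $w$ must therefore maximise $w$ too. By irreducibility, all states do. ∎

## 3. Time aggregation under a multi-subset partition

Partition $S$ into non-empty subsets $B_1,\dots,B_n$, with $n\ge2$. The *frontier* $F_l$ consists of the states of $B_l$ that can be entered in one step from outside $B_l$ under some action. The *interior* is $I_l=B_l\setminus F_l$. Put $F=\bigcup_lF_l$ and $F^c=S\setminus F$. By construction,

$$\text{every transition from } B_l \text{ ends in } I_l\cup F. \tag{1}$$

Irreducibility makes $F$ non-empty. (For $n=1$ there is no frontier and the method is undefined.)

Fix an action $d(i)\in A(i)$ at each $i\in F^c$. Let $O_l$ and $R_l$ be the resulting transition matrices from $I_l$ to $I_l$ and from $I_l$ to $F$, and let $f_l=(f(i,d(i)))_{i\in I_l}$. An irreducible chain leaves $I_l$ with probability one, so $E_l=(\mathrm{Id}-O_l)^{-1}$ exists. For $i\in F_l$ and $a\in A(i)$, write $q$ for the row vector $(p_{ik}^a)_{k\in I_l}$. The aggregated data are

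$$h_f(i,a)=f(i,a)+qE_lf_l,\qquad h_1(i,a)=1+qE_l\mathbf 1,\qquad \tilde p_{ij}^a=p_{ij}^a+(qE_lR_l)_j .$$

The first phase of the method finds $\eta$ and $V|_F$ such that

$$V(i)=\min_{a\in A(i)}\Big\{h_f(i,a)-\eta\,h_1(i,a)+\sum_{j\in F}\tilde p_{ij}^aV(j)\Big\},\qquad i\in F. \tag{2}$$

The second phase extends $V$ to an interior by

$$V|_{I_l}=E_l\big(f_l-\eta\mathbf 1+R_lV|_F\big). \tag{3}$$

These definitions are Eqs. (21)–(23), (9) and (24) of Alexandre et al. (2025) in matrix form.

**Lemma 2.** *A pair $(\eta,V)$ satisfies (2), and (3) for every $l$, if and only if*

$$\min_{a\in A(i)}c_V(i,a)=\eta\quad(i\in F),\qquad c_V(i,d(i))=\eta\quad(i\in F^c). \tag{4}$$

*In that case (2) and (4) have the same minimising actions.*

*Proof.* Multiply (3) by $\mathrm{Id}-O_l$. By (1), the result says exactly that $c_V(i,d(i))=\eta$ on $I_l$. Given (3), the expression in braces in (2) equals

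$$f(i,a)-\eta+\sum_{j\in F}p_{ij}^aV(j)+q\,V|_{I_l},$$

which by (1) is $V(i)+c_V(i,a)-\eta$. ∎

The next lemma is standard and only shows that the first phase can be carried out. We prove it so that nothing is imported.

**Lemma 3.** *Eq. (2) has a solution for every $d$.*

*Proof.* For any policy $\mathcal L$, consider the linear map $(\eta,V)\mapsto\eta\mathbf 1+V-P^{\mathcal L}V$. On its kernel, evaluation at a maximum and at a minimum of $V$ gives $\eta=0$. Then $V$ is constant, by Lemma 1(ii). The kernel is thus one-dimensional and the map is onto $\mathbb R^S$. So some $V$ makes $c_V(i,\mathcal L(i))$ constant in $i$, and the constant is $\eta^{\mathcal L}$ by Lemma 1(i).

Take $\mathcal L$ of least cost among the policies that equal $d$ on $F^c$, with such a $V$. Let $\mathcal L'$ equal $d$ on $F^c$ and minimise $c_V$ on $F$, and let $V'$ be its corresponding function. For all $i$,

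$$c_V(i,\mathcal L'(i))\le\eta^{\mathcal L}\le\eta^{\mathcal L'}=c_{V'}(i,\mathcal L'(i)).$$

Lemma 1(ii) forces equality. Hence $(\eta^{\mathcal L},V)$ satisfies (4), and so (2). ∎

## 4. The distributed algorithm

We number the passes through the inner loop consecutively. The four steps below correspond to Steps 9, 10, 12 and 13 in Algorithm 1 of Alexandre et al. (2025).

**Algorithm 1.** Start from arbitrary actions $d_1$ on $F^c$. At pass $t=1,2,\dots$:

1. Select a non-empty set $J_t\subseteq\{1,\dots,n\}$.
2. Find any solution $(\eta_t,V_t)$ of (2) with $d=d_t$.
3. Extend $V_t$ to $I_l$ by (3), for each $l\in J_t$.
4. On these interiors, let $d_{t+1}(i)$ minimise $f(i,a)+\sum_jp_{ij}^aV_t(j)$ over $a\in A(i)$. On the other interiors, put $d_{t+1}(i)=d_t(i)$.

The current policy $\mathcal L_t$ uses the minimising actions of Step 2 on $F$, and $d_{t+1}$ on $F^c$.

A *sweep* ends as soon as every index has been selected since the previous sweep ended. Order and repetitions are unrestricted, but each sweep must finish, as the original theorem also implicitly requires. Let $s_k$ be the last pass of sweep $k$, with $s_0=0$.

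### 4.1. Stopping rules

After sweep $k$, the algorithm may stop and return $\mathcal L_{s_k}$ according to one of two tests.

- **Policy test.** Stop if the sweep left $d$ unchanged, that is, $d_{s_k+1}=d_{s_{k-1}+1}$. Here Step 4 uses the original tie rule: it chooses the action held at the start of the sweep whenever that action is a minimiser. This is the notion of convergence in the original proof.
- **Cost test.** Stop if $k\ge2$ and $\eta_{s_{k-1}}-\eta_{s_k}\le\epsilon$, for a tolerance $\epsilon\ge0$.

The original pseudocode compares the cost found at the latest selection of $n$ with the best cost found before the current sweep. Since $\eta_t$ turns out to be non-increasing, this is the cost test whenever each sweep ends by selecting $n$. Both implemented orders do so: one selects $\{1\},\dots,\{n\}$ in turn, and the other selects all indices at once.

Let $\epsilon_0>0$ be the least positive difference between the average costs of two policies, with $\epsilon_0=\infty$ if there is none.

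### 4.2. Convergence proof

**Theorem 4.** *Suppose that Assumption 1 holds and every sweep finishes.*

*(a) With any tie-breaking and no stopping test, $\eta_t$ is non-increasing and $\mathcal L_t$ is optimal for all sufficiently large $t$.*

*(b) With the policy test, Algorithm 1 terminates at an optimal policy.*

*(c) With the cost test, Algorithm 1 terminates. If all sweeps end with the same selection and $\epsilon<\epsilon_0$, it terminates at an optimal policy.*

*Proof.* For the analysis, let the passes continue indefinitely, extend $V_t$ to every interior by (3), and write $c_t=c_{V_t}$. Then (4) holds for $(\eta_t,V_t,d_t)$. By Lemma 1(i), $\eta_t$ is the least cost among the policies that equal $d_t$ on $F^c$. In particular, $\eta_t$ is determined by $d_t$ and takes finitely many values.

*Descent.* At each state, $\mathcal L_t$ either minimises $c_t$ or keeps the action $d_t(i)$. Moreover, it equals $d_{t+1}$ on $F^c$. So (4) at passes $t$ and $t+1$ gives

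$$c_t(i,\mathcal L_t(i))\le\eta_t,\qquad \eta_{t+1}\le c_{t+1}(i,\mathcal L_t(i)),\qquad i\in S. \tag{5}$$

By Lemma 1(i), $\eta_{t+1}\le\eta^{\mathcal L_t}\le\eta_t$. Hence $\eta_t$ is eventually constant.

*Optimality.* Call $r<s$ a *stall* if $\eta_r=\eta_s$ and passes $r,\dots,s-1$ select every index. In a stall, $\eta_r,\dots,\eta_s$ share one value $\eta$. By (5) and Lemma 1(ii), $c_r,\dots,c_s$ are then one function $c$. If $i\in I_l$ and $l\in J_t$ with $r\le t<s$, then

$$\min_a c(i,a)=c_t(i,d_{t+1}(i))=c_{t+1}(i,d_{t+1}(i))=\eta. \tag{6}$$

On $F$, the minimum is $\eta$ by (4). Thus $c\ge\eta$ everywhere, and Lemma 1(i) shows that no policy costs less than $\eta$. Since $\eta^{\mathcal L_t}\le\eta$ for $t\ge r$, all these policies are optimal.

*The three assertions.* The pair $r=s_{k-1}+1$, $s=s_k+1$ is a stall for all large $k$, which proves (a).

For (b), take the same pair. If the test is met, then $d_r=d_s$, so $\eta_r=\eta_s$ and we have a stall. Conversely, in a stall $c(i,d_r(i))=\eta$ is minimal by (6). The tie rule therefore retains $d_r$, and the test is met.

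For (c), the test is met at the latest once $\eta_t$ has been constant for a whole sweep. Take $r=s_{k-1}$ and $s=s_k$ at termination. If $J_r=J_s$, passes $r,\dots,s-1$ select every index. If also $\epsilon<\epsilon_0$, the test forces $\eta_r=\eta_s$. This is a stall. ∎

## 5. The role of the tolerance and of the visiting order

This section is not needed for Theorem 4. We first bound the error for an arbitrary tolerance. Let $D$ be the largest expected time to go from one state to another, over all policies. It is finite by Assumption 1. The proof replaces Lemma 1(ii) by a standard hitting time estimate; compare Zurek & Chen (2026, Lemma C.1).

**Proposition 5.** *Under the hypotheses of Theorem 4, if all sweeps end with the same selection, the cost test returns a policy of cost at most $\eta^*+D\epsilon$.*

*Proof.* Put $w=V_{t+1}-V_t$ and $\delta=\eta_t-\eta_{t+1}$. By (5), $w\le P^{\mathcal L_t}w+\delta\mathbf 1$. So $w(X_m)+m\delta$ is a submartingale under $\mathcal L_t$, with bounded increments. Starting at $i$ and stopping on reaching $j$ gives $w(i)-w(j)\le D\delta$. Consequently $|c_{t+1}-c_t|\le D(\eta_t-\eta_{t+1})$ everywhere.

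Take $r=s_{k-1}$ and $s=s_k$ at termination. For $i\in I_l$, choose $t$ with $r\le t<s$ and $l\in J_t$. For every $a\in A(i)$,

$$c_r(i,a)\ge c_t(i,d_{t+1}(i))-D(\eta_r-\eta_t)\ge\eta_{t+1}-D(\eta_r-\eta_{t+1})\ge\eta_s-D\epsilon.$$

On $F$ we have $c_r\ge\eta_r\ge\eta_s$. Lemma 1(i) gives $\eta^*\ge\eta_s-D\epsilon\ge\eta^{\mathcal L_s}-D\epsilon$. ∎

**Example 1.** Let $S=\{0,1,2\}$, $B_1=\{0\}$ and $B_2=\{1,2\}$. The transitions $0\to1\to2$ are forced and cost nothing. At state 2, an action costs $\varphi$ and moves to 0 with probability $u$, otherwise staying at 2. Its average cost is $\varphi/(1+2u)$. There are four actions:

| Action | $a_0$ | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|---|
| $\varphi$ | 70 | 15 | 2 | 0 |
| $u$ | 3/4 | 3/4 | 1/2 | 1/4 |
| Average cost | 28 | 6 | 1 | 0 |

Every policy is irreducible and aperiodic, and state 2 is the only interior state. Eq. (4) gives $V(2)-V(0)=2\eta$, so Step 4 minimises $\varphi-2\eta u$. Starting from $a_0$, successive selections of $B_2$ produce $a_1$, $a_2$ and $a_3$, without ties.

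With the order $2,1$ in each sweep, the first four passes find the costs $28,6,6,1$. After the second sweep, the printed test compares $\eta_3=6$ with $\eta_2=6$. It stops at the suboptimal action $a_2$, even with $\epsilon=0$.

With the order $1,2$, the costs are $28,28,6,6$. For any $\epsilon>0$, multiply all costs by $\epsilon/22$. The test is then met after the second sweep, again at $a_2$. So no positive tolerance gives exact optimality on all models.

## 6. Concluding remarks

For finite models that are irreducible under every policy, convergence follows from the two inequalities (5). They show that the average cost cannot rise, and that the reduced costs are frozen whenever it fails to fall. The partition serves only to make the evaluations local, through Lemma 2.

The policy test is safe for every visiting order whose sweeps finish. The printed cost test requires care with both the order and the tolerance. Like the original theorem, our results concern exact evaluations and do not cover the truncated variants of the method.

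## Appendix A. The tail estimate

Theorem 7 of Alexandre et al. (2025) guides the choice of partition and plays no part in convergence. For their finite state space it has a short proof, due to Bertsimas et al. (2001), which we record without any claim of novelty.

Fix a policy with transition matrix $P$ and stationary law $\mu$. Let $S_1$ be a non-empty proper subset of $S$. Suppose that $g:S\to\mathbb Z_+$ satisfies $Pg\le g-\gamma$ outside $S_1$ for some $\gamma>0$, and that $\max_{S_1}g<\min_{S\setminus S_1}g$. Let $\bar g$ be the largest value of $g$ at a state outside $S_1$ that can be entered from $S_1$ in one step. Let $b$ be the largest absolute change of $g$ in one transition.

**Proposition 6.** *For finite $S$ and $\sigma\ge0$, we have $\mu(g>\bar g+\sigma)\le\big(b/(b+\gamma)\big)^{\sigma/(2b)}$.*

*Proof.* Put $G(x)=\mu(g>x)$. For $x\ge\bar g$, let $\phi=\max(g,x-b)$. The drift $P\phi-\phi$ is at most $-\gamma$ where $g>x$, is zero where $g\le x-2b$, and is at most $b$ elsewhere. Its mean under $\mu$ is zero, so

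$$\gamma\, G(x)\le b\,\big(G(x-2b)-G(x)\big).$$

Thus $G(x)\le\frac{b}{b+\gamma}\,G(x-2b)$. Apply this $\lfloor\sigma/(2b)\rfloor+1$ times, starting at $x=\bar g+\sigma$. ∎

On a countable state space, the drift condition alone does not give an exponential tail; see Pemantle & Rosenthal (1999) for this phenomenon. For example, let $k\ge0$ move to $k+1$ with probability $(k+1)/(k+4)$, and to 0 otherwise. The function $g(k)=k$ has drift at most $-1/5$ outside $S_1=\{0\}$, yet $\mu(k)$ is proportional to $1/((k+1)(k+2)(k+3))$.
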